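\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\RR}{\mathbb{R}^+}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\TB}{\mathcal{B}}
\newcommand{\TC}{\mathcal{C}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\eql}{\mathrm{eq}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Parameter Synthesis for Timed Bisimilarity of Automata with One Parametric Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask for which parameter valuations two parametric timed automata are timed bisimilar. Each automaton has one parametric clock and any number of concrete clocks and parameters. Their product has two parametric clocks, a class in which even reachability is undecidable. We show that the synthesis problem is solvable all the same. For integer parameters and linear expressions, in discrete or dense time, the set of valuations is effectively semilinear, and deciding its emptiness is EXPSPACE-complete. For polynomial expressions in integer parameters, it is given by a computable Presburger formula in the values of the expressions. For real parameters in dense time, it is effectively semialgebraic if each automaton has just one clock. Emptiness becomes undecidable, already with one integer parameter, if bisimilarity is replaced by simulation or if each automaton may have two parametric clocks.
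\end{abstract}

\section{Introduction}

A real-time component is usually described more than once. There is a specification, an implementation, and later perhaps a replacement that arranges its timers differently. One wants to know that the environment cannot tell these descriptions apart. For \emph{timed automata} (TAs), language equivalence is undecidable \cite{AD94}, but \emph{timed bisimilarity} is decidable by a theorem of \v{C}er\=ans \cite{Cer92}, and it has become a standard notion of equivalence.

That theorem needs all timing constants to be known. \emph{Parametric timed automata} (PTAs) \cite{AHV93} leave some of them open. The natural question for two PTAs is therefore one of synthesis: compute all parameter valuations that make them bisimilar.

\subsection{Decidable classes of parametric timed automata}

A clock is \emph{parametric} if it is compared with a parameter, and \emph{concrete} otherwise. With one parametric clock, any number of concrete clocks and integer parameters, it is decidable whether some valuation makes a given location reachable. This holds in discrete time \cite{AHV93,BO17} and in dense time \cite{BBLS15}. With rational parameters in dense time the problem is undecidable, but it is decidable if there are no concrete clocks \cite{Mil00}. Dai et al.\ \cite{Dai18} study synthesis for reachability and invariance properties with one parametric clock, and they allow the clock to be compared with polynomials in the parameters. Their model is our starting point. A survey of the area is \cite{And19}.

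With two parametric clocks and one integer parameter, reachability is still decidable in discrete time \cite{BO17,GH21}. Tan and Wang \cite{TW26} recently proved it undecidable with two clocks and two integer parameters.

This is an obstacle to comparing two automata. \v{C}er\=ans' algorithm explores their product. The two parametric clocks are reset at different moments, so the product has two parametric clocks and belongs to the undecidable class. We show that bisimilarity avoids the obstacle and that simulation does not.

\subsubsection{Contribution}
Let $\Gamma(\TA,\TB)$ be the set of valuations under which $\TA$ and $\TB$ are timed bisimilar. The automata may be nondeterministic, and the parameters are unbounded. We prove the following (see Table~\ref{tab}).
\begin{enumerate}
\item With one parametric clock per automaton and integer parameters, $\Gamma(\TA,\TB)$ is defined by a computable Presburger formula in the values of the expressions (Theorem~\ref{thm:main}). In discrete time this extends to real parameters after rounding (Corollary~\ref{cor:round}).
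\item With a single clock per automaton, real parameters and dense time, $\Gamma(\TA,\TB)$ is effectively semialgebraic (Theorem~\ref{thm:real}).
\item With one parametric clock per automaton, integer parameters and linear expressions, $\Gamma(\TA,\TB)$ is effectively semilinear and its emptiness is EXPSPACE-complete (Theorem~\ref{thm:linear}).
\item Emptiness is undecidable for simulation with one parametric clock, and for bisimilarity with two. One integer parameter suffices (Theorem~\ref{thm:undec}).
\end{enumerate}

\begin{table}
\caption{Results. Parametric (P) and concrete (NP) clocks are counted per automaton. The last row concerns simulation and the others bisimilarity.}\label{tab}
\centering\scriptsize
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
Time & Domain & Expressions & P & NP & Params & Emptiness & Synthesis\\
\hline
$\NN,\RR$ & $\ZZ$ & linear & 1 & any & any & EXPSPACE-c. & semilinear\\
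$\NN,\RR$ & $\ZZ$ & polynomial & 1 & any & any & undecidable & Presburger in the bounds\\
$\NN$ & $\RRR$ & polynomial & 1 & any & any & undecidable & same, bounds rounded\\
$\RR$ & $\RRR$ & polynomial & 1 & 0 & any & decidable & semialgebraic\\
$\NN,\RR$ & $\ZZ$ & linear & 2 & 1 & 1 & undecidable & --\\
\hline
$\NN,\RR$ & $\ZZ$ & linear & 1 & $\le1$ & 1 & undecidable & --\\
\hline
\end{tabular}
\end{table}

The difficulty is that a reset of one parametric clock may be answered by an edge that keeps the other running. Repeating this is how two clocks compute. In a bisimulation, however, such an answer must lead to a state that is bisimilar to a freshly reset state. Our key lemma (Lemma~\ref{lem:few}) shows that, apart from a bounded number of unit intervals of clock values, this happens only when the parametric clock could be stopped without changing the behaviour. The bound does not depend on the parameters. So only boundedly many offsets between the two clocks have to be examined.

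\subsubsection{Related work}
Lochau et al.\ \cite{LLGB20} lift timed bisimulation to PTAs, note that it is undecidable in general, and study an over-approximation and L/U automata. A recent algorithm for the parameter-free case is given in \cite{Lieb24}. Andr\'e, Lime and Markey \cite{ALM20} compare the \emph{untimed} behaviours of one PTA under different valuations. Bruy\`ere and Raskin \cite{BR07} synthesize parameters for a fragment of a branching-time logic over a single discrete-time automaton with one parametric clock. We know of no earlier exact synthesis result for bisimilarity in the class considered here.

Several ideas are borrowed. Comparing a counter system with a copy that ignores the counter goes back to Jan\v{c}ar's work on one-counter processes \cite{Jan00}; see also \cite{BGJ14}. Those systems have neither parameters nor resets, and resets are what makes Lemma~\ref{lem:few} necessary. Our certificates are a form of bisimulation up to equivalence \cite{Milner89}. The lower bounds use Defender's forcing \cite{JS08}, with the Boolean gadgets found for instance in \cite{BGKM13}, and they rest on theorems from \cite{JOS20} and \cite{JO10}.

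\subsubsection{Organization}
Section~\ref{sec:pta} fixes the model. Section~\ref{sec:one} proves the synthesis theorem for integer parameters, and Section~\ref{sec:real} treats real parameters in dense time. Section~\ref{sec:linear} gives the complexity and undecidability results for linear expressions.

\section{Parametric Timed Automata}\label{sec:pta}

\subsection{Preliminaries}

The time domain $\TT$ is $\NN$ or the set $\RR$ of nonnegative reals. The parameter domain $\PP$ is $\ZZ$ or $\RRR$. An \emph{expression} is a polynomial $e\in\ZZ[p_1,\dots,p_m]$ in the parameters. It is \emph{linear} if its degree is at most one. Its value under a valuation $\gamma\in\PP^m$ is $e[\gamma]$.

An \emph{atomic constraint} is $z\bowtie e$ or $z-z'\bowtie e$, where $z,z'$ are distinct clocks and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A \emph{constraint} is a conjunction of atomic ones. An \emph{update set} consists of assignments $z:=b$ with $b\in\NN$, at most one per clock. Numbers are written in binary.

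Presburger arithmetic is the first-order theory of $(\ZZ,0,1,+,<)$. It is decidable, and its definable sets are effectively semilinear \cite{GS66}. Satisfiability of its existential formulas is in NP \cite{BT76}.

\subsection{Automata and their labeled transition systems}

\begin{definition}[PTA]
A PTA has finitely many locations, among them an initial one, an invariant constraint $I_q$ for each location $q$, and finitely many edges $(q,g,a,u,q')$ with a guard constraint $g$, an action $a$ and an update set $u$. A clock is \emph{parametric} if it occurs in an atomic constraint with a nonconstant expression, and \emph{concrete} otherwise.
\end{definition}

A valuation $\gamma$ turns a PTA $\TA$ into a labeled transition system $\TA[\gamma]$. Its states are the pairs $(q,\omega)$ in which the clock valuation $\omega$, with values in $\TT$, satisfies $I_q$. Between states there are delay transitions $(q,\omega)\xrightarrow{d}(q,\omega+d)$ for $d\in\TT$. There is also a transition $(q,\omega)\xrightarrow{a}(q',\omega[u])$ between states for each edge $(q,g,a,u,q')$ with $\omega\models g$. The initial state has the initial location and all clocks zero.

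\begin{definition}[Timed bisimilarity]
A relation $R$ between states is a \emph{simulation} if, whenever $(s,s')\in R$ and $s\xrightarrow{\lambda}s_1$ for an action or delay $\lambda$, there is $s'\xrightarrow{\lambda}s_1'$ with $(s_1,s_1')\in R$. We then say that $s'$ simulates $s$. If $R^{-1}$ is a simulation too, $R$ is a \emph{bisimulation}. We write $s\sim s'$ if some bisimulation contains $(s,s')$.
\end{definition}

\subsection{Two problems for pairs of PTAs}

Let $\TA,\TB$ be PTAs over a common list of parameters. Let $\Gamma(\TA,\TB)$ be the set of $\gamma\in\PP^m$ for which the initial states of $\TA[\gamma]$ and $\TB[\gamma]$ exist and are bisimilar.

\begin{problem}[Synthesis]
Compute a formula that defines $\Gamma(\TA,\TB)$.
\end{problem}

\begin{problem}[Emptiness]
Decide whether $\Gamma(\TA,\TB)$ is empty.
\end{problem}

Synthesis for reachability is a special case. Obtain $\TB$ from $\TA$ by adding loops with a fresh action that are enabled exactly in the target states. The two automata are bisimilar if and only if no target state is reachable.

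\begin{example}
Let $\TA$ perform $a$ at $x=p_1$, reset $x$, and then perform $b$ at $x=p_2$. Let $\TB$ perform $a$ at $x=p_1$ without a reset, and then $b$ at $x=p_3$. For positive integer parameters they are bisimilar exactly when $p_3=p_1+p_2$. So even with one clock, the order of the bounds does not determine the answer.
\end{example}

\section{Bisimilarity with one parametric clock}\label{sec:one}

In this section $\TA$ and $\TB$ have at most one parametric clock each, and $\TT$ is either time domain. After a normalization, the proof has four steps.
\begin{enumerate}
\item Compare each state with a copy whose parametric clock is frozen.
\item Bound the number of unit intervals of clock values in which this comparison behaves irregularly.
\item Deduce that bisimilarity has a certificate involving boundedly many integers.
\item Express the validity of a certificate in Presburger arithmetic.
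\end{enumerate}

\subsection{Reduce to one automaton with variable bounds}\label{sec:norm}

Rename the clocks so that the parametric clock is $x$ in both automata, and take the disjoint union of the locations and edges. This is one PTA with one parametric clock and two initial locations.

Every constraint $z-z'\bowtie c$ in it has a constant bound. We remove these constraints in the usual way \cite{BPDG98}, by storing their truth values in the location. Delays do not change these values. If an edge sets $z:=b$ and keeps $z'$, we split it according to the comparison of $z'$ with $b-c$; the other cases are similar. This preserves bisimilarity for every $\gamma$. The automaton grows at most exponentially, and the number of distinct bounds stays polynomial.

Call the result $\TC$, and let $Q$ be its set of locations. Let $e_1,\dots,e_h$ be all expressions compared with $x$, constants included. Let $U$ consist of $0$ and all $b$ that occur in updates $x:=b$. For $t\in\RRR^h$, let $\TC\langle t\rangle$ be the transition system obtained by replacing each $e_i$ by $t_i$ in the constraints on $x$. Our task is to describe the vectors $t$ for which its two initial states exist and are bisimilar.

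\subsection{Freezing the parametric clock}\label{sec:freeze}

Fix $t$. We call the states of $\TC\langle t\rangle$ \emph{ordinary} and write them as $(q,\nu,\xi)$, where $\nu$ values the concrete clocks and $\xi$ is the value of $x$. The \emph{type} $\theta(\xi)=(\sgn(\xi-t_i))_{i\le h}$ determines the truth of every constraint on $x$.

\begin{definition}[Frozen states and anchors]
A \emph{frozen state} is a tuple $(q,\nu,f,\theta)$ that satisfies $I_q$, where $f\in[0,1)\cap\TT$, $\theta\in\{-1,0,1\}^h$, and constraints on $x$ are evaluated by $\theta$. Transitions are subject to guards and invariants as usual, and act as follows.
\begin{itemize}
\item A delay $d$ adds $d$ to $\nu$, adds $d$ to $f$ modulo $1$, and keeps $\theta$.
\item An edge that does not update $x$ leads to a frozen state with the same $f,\theta$.
\item An edge with $x:=b$ leads to an ordinary state with $\xi=b$.
\end{itemize}
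The \emph{frozen copy} of $w=(q,\nu,\xi)$ is $\pi w=(q,\nu,\xi-\lfloor\xi\rfloor,\theta(\xi))$. An \emph{anchor} is a frozen state, or an ordinary state with $\xi\in U$.
\end{definition}

The component $f$ is only for bookkeeping and does not affect behaviour. Every successor of a frozen state is an anchor, and so is the target of every transition that updates $x$.

Fix $\varepsilon>0$; it is $1$ except in Section~\ref{sec:real}. A \emph{step} is an action transition or a delay $d$ with $0<d\le\varepsilon$. Invariants are convex, so every positive delay is a sequence of steps, and steps define the same relation $\sim$ as transitions do.

Let $\sim_0$ relate all states. Let $s\sim_{i+1}s'$ if each step of either state can be answered by an equally labeled step of the other so that the targets are related by $\sim_i$. These are decreasing equivalence relations. A state has finitely many successors for each label, so their intersection is $\sim$. Put $\eql(s,s')=\sup\{i\mid s\sim_i s'\}\in\NN\cup\{\infty\}$. Transitivity gives
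\begin{equation}\label{eq:ultra}
\eql(s,s')\ne\eql(s',s'')\ \Longrightarrow\ \eql(s,s'')=\min\{\eql(s,s'),\eql(s',s'')\}.
\end{equation}

\begin{definition}[Rank]
The \emph{rank} of an ordinary state $w$ is $\rk(w)=\eql(w,\pi w)$. A \emph{critical number} is a finite value of $\eql(k,k')$ for anchors $k,k'$.
\end{definition}

If $w\sim k$ for an anchor $k$, then $\rk(w)=\eql(k,\pi w)$. Hence
\begin{equation}\label{eq:anchor}
\text{an ordinary state bisimilar to an anchor has critical or infinite rank.}
\end{equation}

A \emph{child} of an ordinary state $w=(q,\nu,\xi)$ is the target of a step of $w$ that does not update $x$. Let $m(w)$ be the least rank of a child, with $\min\emptyset=\infty$. Call $w$ \emph{calm} if $\theta$ is constant on $[\xi,\xi+\varepsilon]$.

\begin{lemma}\label{lem:step}
If $w$ is calm, then $\rk(w)\ge m(w)+1$. Equality holds if $m(w)$ is not critical.
\end{lemma}
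\begin{proof}
The steps of $w$ and $\pi w$ correspond to each other, with equal labels. A step to a child $w'$ corresponds to a step to $\pi w'$, and steps that update $x$ have the same target on both sides. This gives the inequality, and also the equality when $m(w)=\infty$.

Let $m=m(w)$ be finite and not critical, and take a step from $w$ to a child $w'$ of rank $m$. Any answer of $\pi w$ leads to an anchor $k$. Since $\pi w'$ is an anchor too, $\eql(\pi w',k)\ne m$. By (\ref{eq:ultra}), $\eql(w',k)\le m$. So $w\not\sim_{m+2}\pi w$. \qed
\end{proof}

\subsection{Counting the exceptional levels}

For the rest of this section $t\in\ZZ^h$ and $\varepsilon=1$. The \emph{level} of an ordinary state is $\lfloor\xi\rfloor$, and we write $f$ for $\xi-\lfloor\xi\rfloor$. Frozen states have level $*$. A delay $d$ \emph{wraps} if $f+d\ge1$.

We use clock regions \cite{AD94}, with a maximal constant that is at least $2$ and bounds all constants used with concrete clocks. The \emph{shape} of a state consists of its location, its type and the region of $(\nu,f)$. The shape of a pair of states consists of both locations, both types and the joint region of $(\nu,f,\nu',f')$. Freezing does not change shapes. The signs of the numbers $n-t_i$ determine which shapes occur on level $n$.

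Call two pairs \emph{alike} if they have the same levels and the same shape. Since $t$ is integral, the standard region argument \cite{AD94,Cer92} applies.
\begin{itemize}
\item In alike pairs the same edges are enabled, and firing the same edges gives alike pairs.
\item For each delay step $d$ of one pair there is a delay step $d'$ of the other that is possible in the same components, wraps in the same components and gives an alike result. (To get $0<d'\le1$, add a clock that starts at zero.)
\end{itemize}
A set of pairs is \emph{saturated} if it is closed under being alike. By the two properties, the pairs whose steps can be answered within given saturated sets form a saturated set, which can be computed on shapes. In particular, each $\sim_i$ is saturated. So the rank of a state depends only on its level and shape. Also, the number of critical numbers is at most $(|U|+1)^2$ times the number of shapes of pairs.

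Let $N$ bound the size of $\TC$, the numbers of shapes of states and of pairs, the number of critical numbers, $2h+1$ and $1+\max U$. We can compute such an $N$ that is \emph{independent of $t$} and at most exponential in the size of $\TA$ and $\TB$.

A level $n\in\NN$ is \emph{plain} if no $t_i$ lies in $\{n,n+1\}$. All states on a plain level are calm, and at most $2h$ levels are not plain.

Define a graph $G$ on the shapes of states. It has an arc from $\sigma$ to $\sigma'$ if a frozen state of shape $\sigma$ can reach one of shape $\sigma'$ by steps that do not update $x$, of which the last one wraps and no other does. Every frozen state of shape $\sigma$ can then do so in at most $N$ steps. The graph does not depend on $t$. We write $G(D)$ for the set of successors of a set $D$. From a state of shape $\sigma$ on a plain level $n$, chains of children enter level $n+1$ in exactly the shapes of $G(\sigma)$.

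For a set $D$ of shapes occurring on level $n$, let $\rk(D,n)$ be the least rank of a state on level $n$ with shape in $D$.

\begin{lemma}\label{lem:level}
Let $n$ be plain, let $D$ be a set of shapes occurring on level $n$, and let $\mu=\rk(G(D),n+1)$. Then $\rk(D,n)\ge\mu+1$. If $\mu$ is finite and $[\mu,\mu+N]$ contains no critical number, then $\rk(D,n)\le\mu+N$.
\end{lemma}
\begin{proof}
Let $X$ consist of the states on level $n$ with shape in $D$, together with all states on level $n$ reached from them by chains of children. A child of a state in $X$ is in $X$, or is on level $n+1$ and has rank at least $\mu$. By Lemma~\ref{lem:step}, a state of finite rank in $X$ has a child of smaller rank. Ranks cannot decrease forever, so following such children leads out of $X$. Hence all states in $X$ have rank at least $\mu+1$.

For the second claim, take a chain of children $w_j,\dots,w_0$ with $j\le N$, where $w_j$ has its shape in $D$, $w_j,\dots,w_1\in X$ and $\rk(w_0)=\mu$. If $\rk(w_{i-1})\le\mu+i-1$, then $\mu\le m(w_i)\le\mu+i-1$. So $m(w_i)$ is not critical, and Lemma~\ref{lem:step} gives $\rk(w_i)\le\mu+i$. The claim follows by induction. \qed
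\end{proof}

A level $n\in\NN$ is \emph{exceptional} if it is not plain or contains a state of critical rank.

\begin{lemma}\label{lem:few}
For every $t\in\ZZ^h$, at most $3N^9$ levels are exceptional.
\end{lemma}
\begin{proof}
Put $L=N^2$. There are at most $2hL\le N^3$ levels $n$ for which one of $n,\dots,n+L-1$ is not plain. Let $n$ be any other exceptional level, and let $\sigma$ be the shape of a state of critical rank on it.

Put $\mu_j=\rk(G^j(\sigma),n+j)$ for $0\le j\le L$, and $\mu=\mu_L$. Since $\mu_0$ is finite, all these numbers are finite by Lemma~\ref{lem:level}. Suppose that $[\mu,\mu+NL]$ contained no critical number. Then the same lemma would give $\mu\le\mu_j\le\mu+N(L-j)$ by downward induction on $j$. This is impossible, because $\mu_0$ is critical. So $\mu$ lies at most $N^3$ below a critical number, which leaves at most $2N^4$ possible values for $\mu$.

Choose a path $\sigma=\sigma_0,\dots,\sigma_L$ in $G$ with $\rk(\{\sigma_L\},n+L)=\mu$. It has a repetition $\sigma_i=\sigma_{i+\ell}=\tau$ with $\ell\ge1$ and $i+\ell\le N$. The chain
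\[
\{\tau\}\subseteq G^{\ell}(\tau)\subseteq G^{2\ell}(\tau)\subseteq\cdots
\]
is constant from $G^{(N-1)\ell}(\tau)$ on. Since $L-i\ge(N-1)\ell$, the set $D=G^{L-i}(\tau)$ satisfies $G^\ell(D)=D$. Moreover $\sigma_L\in D\subseteq G^L(\sigma)$, so $\rk(D,n+L)=\mu$.

Label $n$ with the maximal interval of plain levels that contains it, and with $\tau$, $i$, $\ell$, $n\bmod\ell$ and $\mu$. There are at most $N^5\cdot2N^4$ labels. Suppose that $n<n'$ have the same label. Then they have the same set $D$, all levels from $n$ to $n'+L-1$ are plain, and $G^{n'-n}(D)=D$. Applying the first claim of Lemma~\ref{lem:level} repeatedly, we get
\[
\mu=\rk(D,n+L)\ \ge\ \rk(D,n'+L)+(n'-n)\ =\ \mu+(n'-n),
\]
a contradiction. So there are at most $N^3+2N^9$ exceptional levels. \qed
\end{proof}

\subsection{Certificates of bisimilarity}

\begin{definition}[Certificate]
Let $C=\{c_1<\dots<c_r\}\subseteq\NN$ contain $U$ and all levels that are not plain; thus $c_1=0$. A state is \emph{pinned} if its level is in $C\cup\{*\}$. A \emph{certificate} for $t$ consists of such a set $C$ and a saturated set $E$ of pairs of pinned states.
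\end{definition}

A certificate claims that the pairs in $E$ are bisimilar. From it we derive a set $Z$ of ordinary states that are claimed to be bisimilar to their frozen copies. The set is given by the shapes $Z_n$ that it contains on each level $n$. For a shape $\sigma$ occurring on level $n$:
\begin{itemize}
\item if $n>c_r$, then $\sigma\in Z_n$;
\item if $n\in C$, then $\sigma\in Z_n$ iff $(w,\pi w)\in E$ for the states $w$ of shape $\sigma$ on level $n$;
\item otherwise, $\sigma\in Z_n$ iff $G(\sigma)\subseteq Z_{n+1}$.
\end{itemize}
Put $\hat s=s$ if $s$ is pinned, and $\hat s=\pi s$ if $s\in Z$ is not pinned. For all other states $\hat s$ is undefined. Let
\[
\hat E=\{(s,s')\mid \hat s,\hat s'\text{ are defined and }(\hat s,\hat s')\in E\}.
\]

Two equally labeled steps are \emph{parallel} if both start in ordinary states and neither updates $x$. If two equally labeled steps are not parallel, one of their targets is an anchor. Let $W$ be the largest set of pairs such that each $(s,s')\in W$ satisfies the following.
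\begin{enumerate}
\item[(W1)] The states $s,s'$ are not both ordinary with levels above $c_r$.
\item[(W2)] Each step of either state can be answered by an equally labeled step of the other, so that the pair of targets is in $\hat E$, or the steps are parallel and the pair of targets is in $W$.
\end{enumerate}
The certificate is \emph{valid} if $E\subseteq W$.

\begin{lemma}\label{lem:sound}
If $(C,E)$ is valid, then $E\subseteq{\sim}$.
\end{lemma}
\begin{proof}
We first note that, for any certificate and any $i$,
\begin{equation}\label{eq:Z}
E\subseteq{\sim_i}\ \Longrightarrow\ \rk(w)\ge i\text{ for all }w\in Z.
\end{equation}
All levels above $c_r$ are plain, so iterating Lemma~\ref{lem:level} shows that all ranks there are infinite. On the levels in $C$ the claim follows from the hypothesis. The remaining levels are plain, and the claim follows by downward induction from Lemma~\ref{lem:level}.

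We now prove $E\subseteq{\sim_i}$ by induction on $i$. The case $i=0$ is trivial. Assume the inclusion for $i$. By (\ref{eq:Z}), $s\sim_i\hat s$ whenever $\hat s$ is defined, so $\hat E\subseteq{\sim_i}$. If $W\subseteq{\sim_j}$ and $j\le i$, then (W2) gives $W\subseteq{\sim_{j+1}}$. Starting from $j=0$, we obtain $E\subseteq W\subseteq{\sim_{i+1}}$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
Every $t\in\ZZ^h$ has a valid certificate $(C,E)$ with $|C|\le7N^9$ in which $E$ is the set of all bisimilar pairs of pinned states.
\end{lemma}
\begin{proof}
Let $C$ consist of $U$ and all $n\in\NN$ such that $n$ or $n+1$ is exceptional. Lemma~\ref{lem:few} bounds its size. Let $E$ be as stated; it is saturated.

We claim that $Z$ is the set of states of infinite rank. One inclusion follows from (\ref{eq:Z}). The other is immediate on the levels in $C$ and above $c_r$, and we prove it for the remaining levels $n$ by downward induction. No state on level $n$ or $n+1$ has critical rank. By Lemma~\ref{lem:step}, $\rk(w)=m(w)+1$ for all $w$ on level $n$. So infinite rank passes from such a state to all its children, and hence along all chains that enter level $n+1$. If $w$ has infinite rank and shape $\sigma$, we get $G(\sigma)\subseteq Z_{n+1}$, and so $w\in Z$.

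Next, let $s\sim s'$, where one of the states is an anchor or both lie above $c_r$. We claim that $(s,s')\in\hat E$. Anchors are pinned, and states above $c_r$ are in $Z$. An unpinned state bisimilar to an anchor has infinite rank by (\ref{eq:anchor}), so it is in $Z$ as well. Thus $\hat s$ and $\hat s'$ are defined, and $\hat s\sim s\sim s'\sim\hat s'$.

Finally, consider the set of bisimilar pairs that satisfy (W1). Answer each step so that the targets are bisimilar. If the steps are not parallel, or the targets violate (W1), the pair of targets is in $\hat E$ by the last paragraph. Otherwise it is again in the set. So this set is contained in $W$, and it contains $E$. \qed
\end{proof}

\subsection{Moving certificates to Presburger arithmetic}

We separate a certificate into the numbers $c_1,\dots,c_r$ and a finite part, its \emph{outline}. The outline consists of
\begin{itemize}
\item $r$, the signs of all $c_j-t_i$, and for each $b\in U$ the index $j$ with $c_j=b$;
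\item for $j,j'\in\{1,\dots,r,*\}$, the set of shapes of the pairs of $E$ on levels $(c_j,c_{j'})$, where $c_*=*$.
\end{itemize}
The signs tell which shapes occur on these levels, and we only consider outlines that list such shapes. An outline and integers $t,c$ form a certificate exactly when $c$ is increasing, the signs and indices are correct, and each of the numbers $t_i-1$ and $t_i$ is negative or equal to some $c_j$. This is a quantifier-free linear condition. It remains to express validity.

A pair of ordinary states with clock values $\xi,\xi'$ lies on \emph{diagonal} $d=\lfloor\xi'-\xi\rfloor$ at \emph{position} $n=\lfloor\xi\rfloor$. Its second state is on level $n+d$ if $f'\ge f$, and on level $n+d+1$ otherwise. The shape of the pair tells which. Parallel steps preserve the diagonal and increase the position by $0$ or $1$.

Let $W_d(n)$ be the set of shapes of the pairs of $W$ on diagonal $d$ at position $n$. With $Z_n=\emptyset$ for $n<0$, define the \emph{record}
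\[
R_d(n)=\bigl(W_d(n),\,Z_n,\,Z_{n+d},\,Z_{n+d+1}\bigr).
\]
There are at most $2^{4N}$ possible records. The \emph{context} $\kappa_d(n)$ is the list of the signs of $u-v$ for
\[
u\in\{n,\,n+1,\,n+d,\,n+d+1,\,n+d+2\},\qquad v\in\{t_1,\dots,t_h,c_1,\dots,c_r\}.
\]

\begin{lemma}\label{lem:rec}
The set $W$ is saturated. There is a function $\Psi$, depending only on $\TC$ and the outline and computable in space polynomial in $N+r$, such that
\[
R_d(n)=\Psi\bigl(\kappa_d(n),R_d(n+1)\bigr)\qquad\text{for all }d\in\ZZ,\ n\in\NN.
\]
\end{lemma}
\begin{proof}
For each of the five numbers $u$, the context tells whether $u$ is negative, equal to a particular $c_j$, or above $c_r$, and which shapes occur on level $u$. The record $R_d(n+1)$ contains $Z_{n+1}$, $Z_{n+d+1}$ and $Z_{n+d+2}$. The definition of $Z$ then yields $Z_n$ and $Z_{n+d}$.

From a pair on diagonal $d$ at position $n$, every step leads to one of these five levels or to a level in $U$. On all these levels we know which shapes occur. We also know, from its shape, whether a state is pinned or is an unpinned state of $Z$. Freezing preserves shapes, so membership of a pair of targets in $\hat E$ can be looked up in the outline.

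By the maximality of $W$, its part on diagonal $d$ at position $n$ is the largest set of pairs there that satisfies (W1) and (W2), given the part at position $n+1$. If the latter part is saturated, this greatest fixed point is saturated too, and it is found by successively deleting shapes. By (W1) the parts are empty for large $n$, so all of them are saturated. This computation defines $\Psi$.

For a pair with a frozen component, (W2) mentions only the saturated set $\hat E$. So these pairs also form a saturated part of $W$. \qed
\end{proof}

\begin{theorem}[One parametric clock]\label{thm:main}
Let $\PP=\ZZ$ and $\TT\in\{\NN,\RR\}$. Let $\TA,\TB$ be PTAs with polynomial expressions, at most one parametric clock each, and any number of concrete clocks and parameters. One can compute expressions $e_1,\dots,e_h$, each a constant or an expression of $\TA$ or $\TB$, and an existential Presburger formula $\Phi$ such that
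\[
\Gamma(\TA,\TB)=\{\gamma\in\ZZ^m\mid\Phi(e_1[\gamma],\dots,e_h[\gamma])\}.
\]
The formula $\Phi$ is a disjunction of formulas of at most exponential size, which can be enumerated in exponential space.
\end{theorem}
\begin{proof}
Take $e_1,\dots,e_h$ from Section~\ref{sec:norm}. The initial states lie on level $0$, which is pinned. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, they exist and are bisimilar in $\TC\langle t\rangle$ iff some valid certificate with $r\le7N^9$ contains their pair. Fix an outline with $r\le7N^9$ that lists the shape of this pair on levels $(c_1,c_1)$.

\smallskip\noindent\emph{What has to be checked.}
A pair of $E$ on levels $(c_j,c_{j'})$ with $j,j'\ne*$ lies at position $c_j$ on one of the diagonals
\[
d=c_{j'}-c_j\qquad\text{or}\qquad d=c_{j'}-c_j-1 .
\]
Call each of these $2r^2$ combinations $(c_j,d)$ a \emph{task}. The record $R_d(c_j)$ tells whether the pair is in $W$. For a pair with one frozen state and one state on level $c_j$, condition (W2) only involves $\hat E$ on the levels $c_j$, $c_j+1$, $*$ and those in $U$. It is therefore decided by the outline, $\kappa_0(c_j)$ and $R_0(c_j)$, and $(c_j,0)$ is a task. For two frozen states the outline alone decides (W2). So validity is a test on the outline and on the contexts and records of the tasks.

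\smallskip\noindent\emph{A formula for one task.}
Put $n_0=2c_r+2$. For a task $(c_j,d)$, both $n_0$ and $n_0+d$ exceed $c_r$, and $c_r\ge t_i$ for all $i$. So $R_d(n_0)$ is the fixed record $R^0=(\emptyset,S,S,S)$, where $S$ is the set of shapes of states of type $(1,\dots,1)$.

Each sign in $\kappa_d(n)$ is monotone in $n$. Hence the positions from $n_0-1$ down to $c_j$ split into $k\le10(h+r)+1$ intervals of constant context. A \emph{plan} for the task is a list of contexts $\kappa^1,\dots,\kappa^k$ and records $R^1,\dots,R^k$, for such a $k$. Its formula says that there are integers $n_0=2c_r+2>n_1>\dots>n_k=c_j$ such that, for $1\le i\le k$,
\begin{gather}
\kappa_d(n_{i-1}-1)=\kappa_d(n_i)=\kappa^i,\label{eq:ctx}\\
\Psi(\kappa^i,\cdot)^{\,n_{i-1}-n_i}(R^{i-1})=R^i.\label{eq:iter}
\end{gather}
Condition (\ref{eq:ctx}) is a conjunction of linear constraints on $t$, $c$ and the $n_i$. By monotonicity, it makes the context equal to $\kappa^i$ on the whole interval.

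Condition (\ref{eq:iter}) iterates a fixed function on a set of at most $2^{4N}$ elements. The exponents that satisfy it form either the empty set or a set $\{a+bl\mid l\in\NN\}$ with $0\le a,b\le2^{4N}$. This set is found by running the iteration, in space polynomial in $N$. So (\ref{eq:iter}) is false or is one linear equation with a new variable $l\ge0$.

By Lemma~\ref{lem:rec}, the formula of some plan holds. Whenever the formula of a plan holds, its last context is $\kappa_d(c_j)$ and its last record is $R_d(c_j)$.

\smallskip\noindent\emph{The formula $\Phi$.}
Take one disjunct for each outline as above and each choice of plans for its tasks whose last contexts and records pass the validity test. The disjunct says that there is a vector $c$ that forms a certificate with $t$ and the outline and satisfies the formulas of these plans. Then $\Phi(t)$ holds iff $t$ has a valid certificate of the required kind. Outlines, plans and disjuncts have size polynomial in $N$, and all computations above use space polynomial in $N$. \qed
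\end{proof}

\begin{corollary}\label{cor:round}
Let $\TA,\TB$ be as in Theorem~\ref{thm:main}, but with $\PP=\RRR$ and $\TT=\NN$. Then $\Gamma(\TA,\TB)$ is defined by a computable Presburger formula in the numbers $\lfloor e[\gamma]\rfloor$ and $\lceil e[\gamma]\rceil$, where $e$ ranges over the expressions of $\TA$ and $\TB$.
\end{corollary}
\begin{proof}
Write equalities as two inequalities. Since $x$ is an integer, we may replace $e$ by $\lfloor e\rfloor$ in $x\le e$ and $x>e$, and by $\lceil e\rceil$ in $x<e$ and $x\ge e$. Treat the rounded values as new integer parameters and apply the theorem. \qed
\end{proof}

\begin{remark}
For polynomial expressions these descriptions are exact, but emptiness is undecidable for an arithmetic reason. If $\TA$ and $\TB$ have a single edge each, with guards $x=e$ and $x=0$, then $\Gamma(\TA,\TB)$ is the zero set of $e$. For $\PP=\ZZ$ this is Hilbert's tenth problem \cite{Mat93}. In the setting of the corollary one can force $p\in\NN$ with two further actions. One has the guard $x=0\wedge x\le p$ in $\TA$ and $x=0$ in $\TB$. The other has $x\le p$ in $\TA$ and $x<p+1$ in $\TB$.
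\end{remark}

\section{Bisimilarity with one clock and real parameters}\label{sec:real}

Now let $\TT=\RR$ and $\PP=\RRR$. In dense time, non-integer parameters and concrete clocks together make even reachability undecidable \cite{Mil00}. We therefore assume that $x$ is the only clock.

Sections~\ref{sec:norm} and~\ref{sec:freeze} apply to any $t\in\RRR^h$. We drop the component $f$ of frozen states, so that the number $K$ of anchors is finite and bounded independently of $t$. Ranks and critical numbers depend on $\varepsilon$, but there are always at most $K^2$ critical numbers. A \emph{gap} is a maximal open subinterval of $(0,\infty)$ that contains no $t_i$. The states $(q,\xi)$ with $\xi$ in one gap have the same frozen copy.

\begin{lemma}\label{lem:gap}
Let $J$ be a gap on which $I_q$ holds. The states $(q,\xi)$ with $\xi\in J$ are either all bisimilar or pairwise non-bisimilar.
\end{lemma}
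\begin{proof}
If $J$ is unbounded, these states and everything reached from them by chains of children are calm. By Lemma~\ref{lem:step} their ranks are infinite, so they are all bisimilar to the common frozen copy.

Let $J=(\alpha,\beta)$ and $\varepsilon<\beta-\alpha$. Let $D$ be the set of locations reachable from $q$, while the clock is in $J$, by edges that do not update $x$. Let $\mu$ be the least rank of a state in $D\times[\beta-\varepsilon,\beta)$, and put $\lambda(\xi)=\mu+(\beta-\xi)/\varepsilon$. States with $\alpha<\xi<\beta-\varepsilon$ are calm, and a step increases the clock by at most $\varepsilon$. Following children of decreasing rank until the clock reaches $[\beta-\varepsilon,\beta)$, we get
\begin{equation}\label{eq:low}
\rk(q',\xi)\ge\lambda(\xi)-1\qquad(q'\in D,\ \xi\in J).
\end{equation}
If $\mu=\infty$ for some $\varepsilon$, all these ranks are infinite and the first alternative holds. So assume that $\mu$ is always finite, and let $(q^*,\xi^*)$ attain it.

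A delay has only one possible answer. Hence
\begin{equation}\label{eq:delay}
\rk(q',\xi)\le\rk(q',\xi+d)+1\qquad(q'\in D,\ 0<d\le\varepsilon,\ \xi,\xi+d\in J).
\end{equation}
In particular $\rk(q^*,\xi)\le\lambda(\xi)+1$ for $\alpha<\xi<\beta-\varepsilon$. Call such a point $\xi$ \emph{good} if $[\lambda(\xi)-2,\lambda(\xi)+|Q|]$ contains no critical number. By (\ref{eq:low}), all children of states in $D\times\{\xi\}$ have rank at least $\lambda(\xi)-2$. If $\xi$ is good, we can therefore apply the equality of Lemma~\ref{lem:step} backwards along a path of fewer than $|Q|$ edges from $q$ to $q^*$. This gives
\begin{equation}\label{eq:up}
\rk(q,\xi)\le\lambda(\xi)+|Q|.
\end{equation}

Now fix any $\xi\in J$. For small $\varepsilon$, the points $\xi+i(|Q|+3)\varepsilon$ with $0\le i\le K^2$ lie below $\beta-\varepsilon$. The intervals attached to them are disjoint, so one of these points is good. Moving back from it by $\varepsilon$ raises $\lambda$ by one and, by (\ref{eq:delay}), raises the rank by at most one. So (\ref{eq:up}) holds at $\xi$ for all small $\varepsilon$.

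Suppose that $(q,\xi)\sim(q,\xi')$ with $\xi<\xi'$ in $J$. These states have equal ranks for every $\varepsilon$. By (\ref{eq:low}) and (\ref{eq:up}), $(\xi'-\xi)/\varepsilon\le|Q|+1$ for all small $\varepsilon$, which is impossible. \qed
\end{proof}

\begin{theorem}[One clock]\label{thm:real}
Let $\TT=\RR$ and $\PP=\RRR$. If $\TA$ and $\TB$ have a single clock each and polynomial expressions, then $\Gamma(\TA,\TB)$ is effectively semialgebraic. In particular its emptiness is decidable.
\end{theorem}
\begin{proof}
We use a simpler kind of certificate. It has points $c_1<\dots<c_r$ of $\RR$ that include $U$ and all nonnegative $t_i$. These cut $\RR$ into \emph{cells}: the points themselves and the remaining open intervals. It also has a set $E$ of pairs, each containing an anchor, such that membership in $E$ depends on clock values only through their cells. Let $W$ be the largest set that satisfies (W2), with $E$ in place of $\hat E$ and all transitions in place of steps. The certificate is valid if $E\subseteq W$.

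If it is valid, $W$ is a bisimulation, so $E\subseteq{\sim}$. Conversely, let $E$ be the set of all bisimilar pairs that contain an anchor. For an anchor $k$ and a location $q$, Lemma~\ref{lem:gap} shows that $\{\xi\mid(q,\xi)\sim k\}$ meets each gap in nothing, in one point, or in the whole gap. So $E$ belongs to a certificate with $r\le|U|+h+K|Q|(h+1)$. This certificate is valid, because $\sim$ satisfies (W2).

It remains to express validity. The finite data of a certificate are $r$, the places of $U$ and the $t_i$ among the $c_j$, and $E$ as a relation on cells. There are finitely many choices; fix one. For a pair with a frozen component, (W2) refers to $E$ only, and is a first-order condition over $(\RRR,0,1,+,<)$.

Consider the pairs of ordinary states with a fixed difference $\xi'-\xi=d$. Parallel transitions preserve $d$. The numbers $c_j$ and $c_j-d$ cut the range of $\xi$ into points and open intervals, which we call pieces. On each piece both clock values stay in one cell. The locations and the piece determine the enabled edges, the pieces reachable by a delay, and the membership of pairs of targets in $E$. So this part of $W$ is a union of pieces for each pair of locations. It is computed by a finite fixed-point iteration that uses only the order type of the numbers $c_j$ and $c_j-d$. Hence membership in $W$ is a computable quantifier-free linear condition on $\xi$, $\xi'$ and $c$.

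The existence of a valid certificate containing the initial pair is thus a first-order condition on $t$ over $(\RRR,0,1,+,<)$. Eliminate its quantifiers and substitute $t_i=e_i[\gamma]$. Emptiness of the resulting semialgebraic set is decidable \cite{Col75}. \qed
\end{proof}

\section{Bisimilarity and simulation with linear expressions}\label{sec:linear}

In this section $\PP=\ZZ$, all expressions are linear, and $\TT$ is either time domain. All lower bounds use one construction.

\subsection{Encoding Boolean operations}

A \emph{program} is a finite set of nodes over some clocks, including a concrete clock $z$. A node is of one of three kinds:
\begin{itemize}
\item the node $\bot$;
\item a \emph{choice} $u_1\vee u_2$ between two nodes;
\item a \emph{universal} node, which has a list of edges and may be marked \emph{urgent}. Each edge has a guard without clock differences, an update set containing $z:=0$, and a target node.
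\end{itemize}
Fix $\gamma$. A \emph{solution} assigns a truth value to each node at each clock valuation $\omega$ with $\omega(z)=0$, subject to three rules. The node $\bot$ is false. A choice is true at $\omega$ iff one of its two nodes is. A universal node is true at $\omega$ iff, after every delay (only the delay $0$ if it is urgent), each enabled edge leads to a node that is true at the resulting valuation.

An urgent node with unguarded edges is a conjunction, so positive Boolean combinations of nodes are available. An urgent node with guarded edges to $\bot$ can test an atomic constraint or its negation.

\begin{lemma}\label{lem:prog}
From a program one can construct the following in polynomial time.
\begin{enumerate}
\item A PTA with the same parametric and concrete clocks and with locations $v,v'$ for each node $v$, such that for every $\gamma$ the statements $(v,\omega)\sim(v',\omega)$ form a solution.
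\item If the clocks are $x,y,z$: a PTA $\TA$ over $x,z$ and a PTA $\TB$ over $y$, each with a location for each node, such that for every $\gamma$ the statements ``$(v,\omega(y))$ in $\TB$ simulates $(v,\omega(x),0)$ in $\TA$'' form a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
In an automaton that has the clock $z$, every edge resets $z$, and a location is made urgent by the invariant $z\le0$.

1. Give the location $\bot$ a loop, and give $\bot'$ no edges. For a universal node, label its edges with distinct actions, and copy each edge $v\to u$ as $v\to u$ and $v'\to u'$. Both locations are urgent if the node is. Every transition then has exactly one answer, which gives the rule for universal nodes.

For a choice $v=u_1\vee u_2$, let $[s_1,s_2]$ be an urgent location with an $a_1$-edge to $s_1$ and an $a_2$-edge to $s_2$. Make $v$ and $v'$ urgent. Give $v$ two $a$-edges, to $[u_1,u_2]$ and $[u_1',u_2']$. Give $v'$ two $a$-edges, to $[u_1,u_2']$ and $[u_1',u_2]$. Matching $[u_1,u_2]$ requires $u_2\sim u_2'$ or $u_1\sim u_1'$ at $\omega$. Either of these lets all four edges be matched.

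2. The automaton $\TA$ has the urgency invariants, and $\TB$ has no invariants. It has an extra location $\top$ with a loop for every action, which simulates everything. At $\bot$, $\TA$ has a loop and $\TB$ has no edge.

Label the edges of each universal node with distinct actions. Then $\TA$ gets each edge with the parts of its guard and update that concern $x,z$, and $\TB$ gets it with the parts that concern $y$. In addition, $\TB$ has edges with the same action to $\top$, enabled exactly when the $y$-part of the guard fails. So only the edges whose whole guard holds impose a condition, as required.

At a choice $v=u_1\vee u_2$, the automaton $\TA$ must perform $a$ and then $a_1$ or $a_2$ without delay, and $a_i$ leads to $u_i$. The automaton $\TB$ has $a$-edges to two locations $(v,1)$ and $(v,2)$. From $(v,i)$ the action $a_i$ leads to $u_i$ and the other one to $\top$. So $\TB$ simulates $\TA$ at $v$ iff it does so at $u_1$ or at $u_2$. \qed
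\end{proof}

\subsection{Complexity of emptiness}

A \emph{countdown game} has finitely many control states, each owned by Eve or Adam, and a target $q_{\mathrm{win}}$. It has rules $(q,k,q')$ with $k\ge1$ in binary. Such a rule is applicable in the configuration $(q,n)$ if $k\le n$, and leads to $(q',n-k)$. Eve wins from $(q,n)$ iff one of the following holds:
\begin{itemize}
\item $(q,n)=(q_{\mathrm{win}},0)$;
\item Eve owns $q$, and she wins after some applicable rule;
\item Adam owns $q$, some rule is applicable, and Eve wins after each applicable rule.
\end{itemize}
Given a game and a state $q_0$, it is EXPSPACE-complete to decide whether Eve wins from $(q_0,n)$ for some $n\in\NN$ \cite[Theorem~1]{JOS20}.

\begin{theorem}[Linear expressions]\label{thm:linear}
Let $\PP=\ZZ$ and $\TT\in\{\NN,\RR\}$. For PTAs $\TA,\TB$ with linear expressions and at most one parametric clock each, $\Gamma(\TA,\TB)$ is effectively semilinear, and deciding its emptiness is EXPSPACE-complete. Hardness holds with one parameter and one concrete clock.
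\end{theorem}
\begin{proof}
Substituting linear expressions into the formula of Theorem~\ref{thm:main} gives a Presburger formula. To decide emptiness, enumerate its disjuncts and test each for satisfiability. Each is existential and of exponential size, so exponential space suffices.

For hardness we write a program over $x,z$ in which $x$ is never reset and represents the counter value $n=p-x$. For each rule $(q,k,q')$ we use two non-urgent universal nodes with one edge each. The first has the guard $z=k\wedge x>p$ and the target $\bot$. It is true iff the rule is applicable. The second has the guard $z=k\wedge x\le p$ and the target $v_{q'}$. It is true iff the rule is not applicable or $v_{q'}$ is true at $n-k$.

Let $v_q$ be the positive Boolean combination of these nodes and of the test $x=p$ that transcribes the winning condition. By induction on $n$, for $0\le n\le p$, every solution makes $v_q$ true at $n$ iff Eve wins from $(q,n)$. Let the start node be the conjunction of $v_{q_0}$ and the test $x\le p$. Apply Lemma~\ref{lem:prog}(1), and let $\TA,\TB$ begin in the two copies of the start node. Then $\Gamma(\TA,\TB)$ is the set of $p\in\NN$ such that Eve wins from $(q_0,p)$. \qed
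\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:linear}, it is decidable whether $\TA$ and $\TB$ are bisimilar under all valuations, whether for every $\gamma$ there is a $\gamma'$ with $\TA[\gamma]\sim\TB[\gamma']$, and whether $\TA[\gamma]\sim\TA[\gamma']$ implies $\gamma=\gamma'$.
\end{corollary}
\begin{proof}
Rename the parameters of the second automaton where needed. Each question is then a sentence of Presburger arithmetic. \qed
\end{proof}

\subsection{Simulation and a second parametric clock}

A \emph{unary conjunctive grammar} in binary normal form has rules $X\to a$ and $X\to Y_1Y_1'\,\&\cdots\&\,Y_kY_k'$ with $k\ge1$. It defines a set $L(X)$ of positive integers for each nonterminal $X$. We have $n\in L(X)$ iff $n=1$ and $X\to a$ is a rule, or some rule of the second kind for $X$ has $n\in L(Y_i)+L(Y_i')$ for all $i$.

Je\.z and Okhotin \cite{JO10} proved that, for each fixed unary conjunctive language, it is undecidable whether a given unary conjunctive grammar generates it. Conversion to binary normal form is effective \cite{Okh01}. So it is undecidable whether $L(S)$ contains all positive integers, where $S$ is the start symbol.

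\begin{theorem}[Undecidability]\label{thm:undec}
Let $\TT\in\{\NN,\RR\}$. The following problems are undecidable for PTAs $\TA,\TB$ with one integer parameter $p$, linear expressions and at most one concrete clock each.
\begin{enumerate}
\item With one parametric clock each: does $\TB[p]$ simulate $\TA[p]$ for some $p$?
\item With two parametric clocks each: is $\TA[p]\sim\TB[p]$ for some $p$?
\end{enumerate}
\end{theorem}
\begin{proof}
We write a program over $x,y,z$. A number $n\in\TT$ with $1\le n\le p$ is represented by $x=p-n$ and $y=0$. The node $v_X$ is meant to be true at $n$ iff $n\notin L(X)$. It is a conjunction with one member for each rule of $X$. For $X\to a$ the member is the test $x\ne p-1$. For a rule of the second kind it is the disjunction of the nodes $s_{Y_iY_i'}$ defined next.

The node $s_{YY'}$ is universal and not urgent. Its only edge has the guard $y\ge1\wedge x\le p-1$ and leads to a choice $u\vee u'$. Taking this edge splits $n$ as $i+j$ with $i,j\ge1$, where $y=i$ and $x=p-j$. Every such split in $\TT$ is possible.
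\begin{itemize}
\item The node $u'$ is urgent. It resets $y$ and enters $v_{Y'}$. The clocks now represent $j$.
\item The node $u$ is urgent. It resets $x$ and enters a non-urgent universal node whose only edge has the guard $y=p$, resets $y$ and enters $v_Y$. Then $x=p-i$, so the clocks represent $i$.
\end{itemize}
Thus $s_{YY'}$ is true at $n$ iff, for every split, $v_Y$ is true at $i$ or $v_{Y'}$ is true at $j$. Since $i,j\le n-1$, induction on $\lfloor n\rfloor$ shows that every solution makes $v_X$ true at $n$ iff $n\notin L(X)$. This covers non-integer $n$ too, as such a number is not a sum of two integers.

Let the start node be the conjunction of $v_S$ and the test $x<p$. At the zero valuation it is true iff $p\ge1$ and $p\notin L(S)$. It is undecidable whether such a $p$ exists. Lemma~\ref{lem:prog}(2) now gives the first claim, and Lemma~\ref{lem:prog}(1) gives the second. \qed
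\end{proof}

\begin{thebibliography}{99}

\bibitem{AD94}
{\sc Alur, R., and Dill, D.~L.} A theory of timed automata. {\em Theoret. Comput. Sci. 126} (1994), 183--235.

\bibitem{AHV93}
{\sc Alur, R., Henzinger, T.~A., and Vardi, M.~Y.} Parametric real-time reasoning. In {\em STOC} (1993), pp.~592--601.

\bibitem{And19}
{\sc Andr\'e, \'E.} What's decidable about parametric timed automata? {\em Int. J. Softw. Tools Technol. Transf. 21} (2019), 203--219.

\bibitem{ALM20}
{\sc Andr\'e, \'E., Lime, D., and Markey, N.} Language preservation problems in parametric timed automata. {\em Log. Methods Comput. Sci. 16}, 1 (2020).

\bibitem{BGKM13}
{\sc Benedikt, M., G\"oller, S., Kiefer, S., and Murawski, A.~S.} Bisimilarity of pushdown automata is nonelementary. In {\em LICS} (2013).

\bibitem{BBLS15}
{\sc Bene\v{s}, N., Bezd\v{e}k, P., Larsen, K.~G., and Srba, J.} Language emptiness of continuous-time parametric timed automata. In {\em ICALP} (2015).

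\bibitem{BPDG98}
{\sc B\'erard, B., Petit, A., Diekert, V., and Gastin, P.} Characterization of the expressive power of silent transitions in timed automata. {\em Fund. Inform. 36} (1998), 145--182.

\bibitem{BGJ14}
{\sc B\"ohm, S., G\"oller, S., and Jan\v{c}ar, P.} Bisimulation equivalence and regularity for real-time one-counter automata. {\em J. Comput. Syst. Sci. 80} (2014), 720--743.

\bibitem{BT76}
{\sc Borosh, I., and Treybig, L.~B.} Bounds on positive integral solutions of linear Diophantine equations. {\em Proc. Amer. Math. Soc. 55} (1976), 299--304.

\bibitem{BR07}
{\sc Bruy\`ere, V., and Raskin, J.-F.} Real-time model-checking: Parameters everywhere. {\em Log. Methods Comput. Sci. 3}, 1 (2007).

\bibitem{BO17}
{\sc Bundala, D., and Ouaknine, J.} On parametric timed automata and one-counter machines. {\em Inform. and Comput. 253} (2017), 272--303.

\bibitem{Cer92}
{\sc \v{C}er\=ans, K.} Decidability of bisimulation equivalences for parallel timer processes. In {\em CAV} (1992), pp.~302--315.

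\bibitem{Col75}
{\sc Collins, G.~E.} Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In {\em Automata Theory and Formal Languages} (1975), pp.~134--183.

\bibitem{Dai18}
{\sc Dai, L., Chen, T., Liu, Z., Xia, B., Zhan, N., and Larsen, K.~G.} Parameter synthesis problems for one parametric clock timed automata. arXiv:1809.07177 (2018).

\bibitem{GS66}
{\sc Ginsburg, S., and Spanier, E.~H.} Semigroups, Presburger formulas, and languages. {\em Pacific J. Math. 16} (1966), 285--296.

\bibitem{GH21}
{\sc G\"oller, S., and Hilaire, M.} Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete. In {\em STACS} (2021).

\bibitem{Jan00}
{\sc Jan\v{c}ar, P.} Decidability of bisimilarity for one-counter processes. {\em Inform. and Comput. 158} (2000), 1--17.

\bibitem{JOS20}
{\sc Jan\v{c}ar, P., Osi\v{c}ka, P., and Sawa, Z.} Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753 (2020).

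\bibitem{JS08}
{\sc Jan\v{c}ar, P., and Srba, J.} Undecidability of bisimilarity by Defender's forcing. {\em J. ACM 55}, 1 (2008).

\bibitem{JO10}
{\sc Je\.z, A., and Okhotin, A.} Conjunctive grammars over a unary alphabet: Undecidability and unbounded growth. {\em Theory Comput. Syst. 46} (2010), 27--58.

\bibitem{Lieb24}
{\sc Lieb, A., G\"ottmann, H., Luthmann, L., Lochau, M., and Sch\"urr, A.} Checking timed bisimilarity with virtual clocks. arXiv:2412.15799 (2024).

\bibitem{LLGB20}
{\sc Lochau, M., Luthmann, L., G\"ottmann, H., and Bacher, I.} Parametric timed bisimulation. In {\em ISoLA} (2020).

\bibitem{Mat93}
{\sc Matiyasevich, Y.} {\em Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Mil00}
{\sc Miller, J.~S.} Decidability and complexity results for timed automata and semi-linear hybrid automata. In {\em HSCC} (2000).

\bibitem{Milner89}
{\sc Milner, R.} {\em Communication and Concurrency}. Prentice Hall, 1989.

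\bibitem{Okh01}
{\sc Okhotin, A.} Conjunctive grammars. {\em J. Autom. Lang. Comb. 6} (2001), 519--535.

\bibitem{TW26}
{\sc Tan, H., and Wang, X.} Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773 (2026).

\end{thebibliography}
\end{document}
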